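\documentclass[10pt]{article}
\usepackage[a4paper,hmargin=27mm,vmargin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\U}{\mathsf U}
\newcommand{\W}{\mathsf W}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Bin}{\operatorname{Bin}}
\title{Exact recovery from interpolation hulls\\in vector-valued regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
We prove that for Gaussian data with $d$ inputs and $m$ outputs, the full-data
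least-squares fit is with high probability a convex combination of
interpolators drawn from $O(d+m)$ examples. This order is optimal, while
reweighting needs more than $dm$ examples. For fixed $d$ and datasets of size
$N\gg m\to\infty$ we find the sharp constants. A random subsample succeeds
from $2dm/(2d-1)$ examples on, against $2dm$ for reweighting, and the smallest
successful subsample has $(1+o(1))m$ examples. The proofs use a telescoping
inequality in the plane, a duality with Wendel's theorem, and rigidity of
motions that expand all determinants. General position alone gives no such
saving: an open set of datasets needs $(m-1)d$ examples.
\end{abstract}

\section{Problem and result}
Hanneke, Moran, Shlimovich and Yehudayoff~\cite{open,erms} asked how few
weighted examples can replace a regression dataset. With $d$ inputs and $m$
outputs, Zhang~\cite{zhang} showed that exact recovery takes $(m+1)d$ examples
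in the worst case. Zhang and Volkov~\cite{volkov} study three-point planar
selection through the convex hull of the interpolators of the selected
examples. At that size the hull is the closure of the set of weighted fits.
For larger selections it can be strictly larger, and we ask how many examples
are needed for \emph{the hull} to contain the full-data fit. The worst-case
answer is unchanged. For Gaussian data the product of the dimensions is
replaced by their sum.

Let $(x_i,y_i)_{i=1}^N$ be a dataset in $\R^d\times\R^m$ with spanning inputs,
and let $W^\circ$ minimize $\sum_i\|Wx_i-y_i\|^2$. A \emph{basis} is a set $B$
of $d$ indices with independent inputs. Its interpolator $G_B$ satisfies
$G_Bx_i=y_i$ for $i\in B$. Put
\[
 \HH(S)=\conv\{G_B:B\subseteq S\text{ is a basis}\}.
\]
A set $S$ \emph{recovers by averaging} if $W^\circ\in\HH(S)$. It
\emph{recovers by reweighting} if $W^\circ$ is the minimum-norm minimizer of
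$\sum_iq_i\|Wx_i-y_i\|^2$ for a probability vector $q$ supported in $S$. When
the weighted inputs span, that minimizer is
\begin{equation}\label{jacobi}
 G(q)=\frac{\sum_B\pi_BG_B}{\sum_B\pi_B},\qquad
 \pi_B=\det(x_i:i\in B)^2\prod_{i\in B}q_i,
\end{equation}
by a classical identity~\cite{bt}, so it belongs to $\HH(S)$. We call a dataset
\emph{Gaussian} if its examples are independent draws from one nondegenerate
centered Gaussian law on $\R^{d+m}$. Throughout, $d\ge2$ unless stated otherwise.

\begin{theorem}\label{main}
There are universal $C,c>0$ such that, whenever $N\ge n\ge C(d+m)$, the first
$n$ examples of a Gaussian dataset recover by averaging with probability at
least $1-e^{-cn}$. If $N\ge(m+1)d$, then almost surely recovery by averaging
needs at least $d+m$ examples, and recovery by reweighting at least $dm+1$.
\end{theorem}

\begin{theorem}\label{sharp}
Fix $d$, and consider Gaussian datasets with $m\to\infty$ and $N/m\to\infty$.
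\begin{enumerate}
\item[(a)] Let $n/m\to\alpha\in(0,\infty)$. The probability that the first $n$
examples recover by averaging tends to one if $\alpha>2d/(2d-1)$, and to zero
if $\alpha<2d/(2d-1)$. For reweighting the threshold is $\alpha=2d$.
\item[(b)] The least size of a set that recovers by averaging, divided by $m$,
tends to one in probability.
\end{enumerate}
\end{theorem}

With two inputs, a random subsample thus needs about $4m/3$ examples instead of
$4m$. Each further input raises the threshold for reweighting and lowers it for
averaging. Some assumption on the data is necessary.

\begin{proposition}\label{worst}
The worst-case number of examples needed for recovery by averaging is $(m+1)d$.
For $m\ge3$, there is a nonempty open set of datasets, with inputs in general
position, that need $(m-1)d$ examples.
\end{proposition}

The assertions about reweighting follow from a dimension count and Wendel's
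theorem~\cite{wendel}; they are stated for comparison and are not claimed as
new. For one output, the hull of the whole dataset was studied
in~\cite{bt,mbi}. Derezi\'nski and Warmuth~\cite{dw} average $k$ volume-sampled
interpolators, using up to $kd$ examples, and obtain expected loss ratio at
most $1+d/k$. For exact recovery by averaging we know of no earlier bound below
the one for reweighting. Wendel-type laws for other dependent point sets appear
in~\cite{kvz,kt}. We take the use of anchors from~\cite{zhang,volkov}, and the
combination of compactness with rigidity of equality from~\cite{volkov}.

Averaging is a different learning rule, so our results do not bear on Zhang's
conjectured ratio $13/8$. As in weighted selection, the coefficients may depend
on the whole dataset. What is saved is examples, not coefficients. We do not
find the sharp constant when $d$ grows with $m$.

\section{Separation and the planar inequality}
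Sections 2--5 concern a \emph{standard sample}: $n$ independent standard
Gaussian pairs $(u_i,w_i)\in\R^d\times\R^m$, with hull $\HH_n$. The matrices
$\U,\W$ have columns $u_i,w_i$, and $\theta_i=u_i/\|u_i\|$. Unmarked norms are
Euclidean or Frobenius. For $p\le n$, with probability at least
$1-2e^{-t^2/2}$ all singular values of a standard Gaussian $p\times n$ matrix
lie in
\begin{equation}\label{sv}
 [\sqrt n-\sqrt p-t,\ \sqrt n+\sqrt p+t];
\end{equation}
see~\cite[Corollary 5.35]{vershynin}.

Given $d$ pairs $(u_j,v_j)\in\R^d\times\R^d$ with independent $u_j$, let $T$ be
the trace of the linear map $u_j\mapsto v_j$. Equivalently,
\begin{equation}\label{T}
 T=\frac{d}{dt}\Big|_{t=0}\log|\det(u_1+tv_1,\dots,u_d+tv_d)|.
\end{equation}
Adding $Au_j$ to every $v_j$ adds $\tr A$ to $T$. A set of pairs is
\emph{expansive} if $T\ge0$ on all its $d$-tuples with independent inputs. The
name is borrowed from the analogous notion for distances~\cite{rss}. If
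$\Lambda\in\R^{d\times m}$ and $v_i=\Lambda w_i$, the value of $T$ on a basis
$B$ is $\tr(\Lambda G_B)$. By separation, $\HH_n$ contains the ball of radius
$r$ about $G$ exactly when
\begin{equation}\label{sep}
 \min_B\tr(\Lambda G_B)\le\tr(\Lambda G)-r\qquad\text{whenever }\|\Lambda\|=1.
\end{equation}

The next lemma is the net argument familiar from proofs of Kashin's theorem.
\begin{lemma}\label{small}
For $\epsilon,\sigma\in(0,1]$ and $L>0$ there is $\delta>0$ with the following
property. Let $\Theta$ be a subset of the unit ball of $\R^p$. Let
$\ell_1,\dots,\ell_s$ be random linear forms such that $(\ell_j(\Lambda))_j$ is
Gaussian with covariance $\succeq\sigma^2I$ for each $\Lambda\in\Theta$. Then,
with probability at most $e^{-s}$, both
\[
 \sum_j\ell_j(\Lambda)^2\le Ls\|\Lambda\|^2\ \text{ for all }\Lambda\in\R^p,
 \qquad
 \#\{j:|\ell_j(\Lambda)|\le\delta\}\ge p+\epsilon s\ \text{ for some }\Lambda\in\Theta.
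\]
\end{lemma}
\begin{proof}
Assume $p\le s$ and $\delta\le1$, and take a $\delta$-net in $\Theta$ with at
most $(3/\delta)^p$ points. If both conditions hold, move $\Lambda$ to a
nearest net point. At most $\epsilon s/2$ forms change by more than
$\delta\sqrt{2L/\epsilon}$. Thus at least $p+\epsilon s/2$ forms are bounded by
$K\delta$ at the net point, where $K=1+\sqrt{2L/\epsilon}$. By the bound on the
Gaussian density, any $j$ given forms are this small at a given point with
probability at most $(K\delta/\sigma)^j$. A union bound over the net and the
sets of forms gives $(6K/\sigma)^s\delta^{\epsilon s/2}$. This is at most
$e^{-s}$ for small $\delta$.
\end{proof}

\begin{lemma}\label{planar}
There are universal $C_0,c_0>0$ such that, for $d=2$ and $k\ge C_0m$, the hull
$\HH_k$ contains the ball of radius $c_0k$ about zero with probability at least
$1-e^{-c_0k}$.
\end{lemma}
\begin{proof}
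Keep only the examples with $1\le\|u_i\|\le2$. Multiplying an example by a
nonzero scalar does not change its interpolators. We may therefore rescale and
relabel so that
\[
 u_i=(\cos\vartheta_i,\sin\vartheta_i),\qquad 0\le\vartheta_1<\dots<\vartheta_K<\pi.
\]
Given the original inputs, the outputs are independent with laws
$N(0,\sigma_i^2I)$, where $1/2\le\sigma_i\le1$. Extend the indexing by
$(u_{i+K},w_{i+K})=-(u_i,w_i)$ and $\vartheta_{i+K}=\vartheta_i+\pi$. By
\eqref{sv} we may assume $\|\W\|_\op\le3\sqrt k$.

For $\|\Lambda\|=1$ put $v_i=\Lambda w_i$. By \eqref{T},
\[
 \ell_i:=\det(v_i,u_{i+1})+\det(u_i,v_{i+1})
 =\sin(\vartheta_{i+1}-\vartheta_i)\tr(\Lambda G_{\{i,i+1\}}).
\]
Summation by parts gives
\[
 \sum_{i=1}^K\ell_i=\sum_{i=1}^K\det(v_i,u_{i+1}-u_{i-1})
 \le2\pi\max_i\|v_i\|\le6\pi\sqrt k.
\]
Let $\beta=\max\{0,-\min_B\tr(\Lambda G_B)\}$. The negative parts of the
$\ell_i$ sum to at most $\pi\beta$. Hence
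\begin{equation}\label{telescope}
 \sum_{i=1}^K|\ell_i|\le6\pi\sqrt k+2\pi\beta.
\end{equation}

An example is kept with angle in $[0,\pi/4]$ with probability
$(e^{-1/2}-e^{-2})/4>1/9$, and likewise for $[\pi/2,3\pi/4]$. Outside an event
of exponentially small probability, each arc contains $s=\lfloor k/20\rfloor$
disjoint consecutive pairs. Match the pairs of the two arcs, and consider the
$s$ corresponding sums $\ell_i+\ell_{i'}$. They involve disjoint examples, so
they are independent Gaussian linear forms in $\Lambda$. Since
$|u_i^\top u_{i'}|\le1/\sqrt2$, each has variance at least
\[
 \tfrac14\big(\|\Lambda^\top u_i^\perp\|^2+\|\Lambda^\top u_{i'}^\perp\|^2\big)
 \ge\tfrac14(1-1/\sqrt2)>\tfrac1{16}.
\]
Their squares sum to at most $4\sum_i\|v_i\|^2\le36k$. For large $C_0$ we have
$p=2m\le s/4$. Lemma~\ref{small} with $\epsilon=1/4$ now gives
$\sum_i|\ell_i|\ge\delta s/2$ for all unit $\Lambda$, with a universal $\delta$.
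By \eqref{telescope}, $\beta\ge c_0k$ for suitable $c_0$ and $C_0$. Apply
\eqref{sep}.
\end{proof}

\section{Anchors in higher dimension}
\begin{proposition}\label{ball}
There are universal $C,c>0$ such that, for $n\ge C(d+m)$, with probability at
least $1-e^{-cn}$ the hull $\HH_n$ contains every $G$ with $\|G\|_\op\le cn/d$.
\end{proposition}
\begin{proof}
Put $h=\lfloor n/2\rfloor$ and $k=n-h$. In this proof $\U,\W$ contain only the
first $h$ examples. For a set $F$ of $d-2$ anchors among them, let
\[
 M_F=\W_F(\U_F^\top\U_F)^{-1}\U_F^\top,\qquad
 P_F=I-\U_F(\U_F^\top\U_F)^{-1}\U_F^\top=Q_FQ_F^\top,
\]
where $Q_F$ has two orthonormal columns. For $j>h$, form the planar example
$(Q_F^\top u_j,\,w_j-M_Fu_j)$. If $\bar G$ interpolates two of these, then
$M_F+\bar GQ_F^\top$ interpolates the two original examples and the anchors.

Condition on the first $h$ examples. Since $M_FQ_F=0$, the planar examples have
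independent Gaussian inputs and outputs, with covariances $I_2$ and
$\Sigma_F=I+M_FM_F^\top\succeq I$. Their hull is $\Sigma_F^{1/2}$ times the
hull of a standard sample. By Lemma~\ref{planar}, it contains the ball of
radius $c_0k$ except with probability $e^{-c_0k}$. There are at most
$(en/d)^d\le e^{c_0n/4}$ anchor sets when $C$ is large. So, except with
probability $e^{-c_0n/4}$,
\begin{equation}\label{anchor}
 \min_B\tr(\Lambda G_B)\le\tr(\Lambda M_F)-c_0k\|P_F\Lambda\|
 \qquad\text{for all }F\text{ and }\Lambda.
\end{equation}

Average over $F$ with weights proportional to $\det(\U_F^\top\U_F)$. With
$A=\U\U^\top$, these determinants sum to $e_{d-2}(A)$, the elementary symmetric
function of the eigenvalues $a_1,\dots,a_d$ of $A$. Let
$D=\nabla e_{d-2}(A)/e_{d-2}(A)$. Differentiating this identity in $\U$ shows
that the average of $\U_F(\U_F^\top\U_F)^{-1}$, padded with zero columns, is
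$D\U$. Therefore
\[
 \E_FP_F=I-AD,\qquad \E_FM_F=\W\U^\top D=\W\U^\top A^{-1}(I-\E_FP_F).
\]
By \eqref{sv} we may assume that all singular values of $\U$ and $\W$ lie in
$[\sqrt h/2,3\sqrt h/2]$. Then $\|\E_FM_F\|_\op\le3$. The $j$th eigenvalue of
$\E_FP_F$ is
\[
 \frac{e_{d-2}(a_l:l\ne j)}{e_{d-2}(a_1,\dots,a_d)}
 =\frac{\sum_{l\ne j}(a_ja_l)^{-1}}{\sum_{l<l'}(a_la_{l'})^{-1}}\ge\frac{2}{81d}.
\]
Put $H=(\Lambda\Lambda^\top)^{1/2}$, so that $\tr H$ is the nuclear norm of
$\Lambda$. As $P_F$ has rank two,
$\|P_F\Lambda\|=\|P_FH\|\ge\tr(P_FH)/\sqrt2$. The average of \eqref{anchor} gives
\[
 \min_B\tr(\Lambda G_B)\le\Big(3-\frac{\sqrt2\,c_0k}{81d}\Big)\tr H\le-\frac{cn}{d}\tr H.
\]
The nuclear and operator norms are dual, so separation finishes the proof.
\end{proof}

\section{The radial obstruction}
Let $X_1,\dots,X_n$ be independent vectors in $\R^p$ with a common symmetric law
that gives no mass to any hyperplane through zero. Wendel's
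theorem~\cite{wendel} states that
\begin{equation}\label{wendel}
 \Pp(0\notin\conv\{X_i\})=\Pp(\Bin(n-1,1/2)<p).
\end{equation}
Almost surely any $p$ or fewer of the $X_i$ are linearly independent. Hence,
when zero lies in their hull, it is an interior point and a combination with
all coefficients positive.

The kernel of $\W$ is a uniformly random subspace independent of the inputs.
For events that depend only on the inputs and this kernel, we may take it to be
the row space of an independent standard Gaussian matrix with columns
$g_1,\dots,g_n\in\R^{n-m}$.

\begin{proposition}\label{lower}
For $n>m$, $\ \Pp(0\in\HH_n)\le\Pp(\Bin(n-1,1/2)<d(n-m))$.
\end{proposition}
\begin{proof}
Apply \eqref{wendel} to $X_i=u_ig_i^\top$. If zero is in their hull, then
$\sum_ia_iu_ig_i^\top=0$ with all $a_i>0$. The rows of the matrix with columns
$a_iu_i$ are then orthogonal to $\ker\W$. Thus $\Lambda w_i=a_iu_i$ for some
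$\Lambda$ and all $i$. For every basis, $\tr(\Lambda G_B)=\sum_{i\in B}a_i>0$,
which separates zero from $\HH_n$.
\end{proof}

The obstruction is a motion that stretches each input along its own ray. It
disappears when $d(n-m)$ passes $n/2$, that is, at $n=2dm/(2d-1)$. We shall
show that no other obstruction remains beyond this point.

From here to the end of Section~5, $d$ is fixed, $m\to\infty$ and
$n/m\to\alpha>1$. Constants may depend on $d$ and $\alpha$, and \emph{whp}
means with probability tending to one. There is $\kappa>0$ such that whp
\begin{equation}\label{spread}
 \|\W\|_\op\le3\sqrt n,\qquad
 \#\{i:\|\Lambda w_i-Au_i\|\ge\kappa\}\ge\kappa n
 \quad\text{for all }\|\Lambda\|=1,\ A\in\R^{d\times d}.
\end{equation}
Indeed, some row of $(\Lambda,-A)$ has norm at least $1/\sqrt d$. Apply
\eqref{sv} and Lemma~\ref{small} to the $n$ forms given by $(w_i,u_i)$ on the
unit sphere of $\R^{m+d}$, with $\epsilon=(1-1/\alpha)/3$.

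\begin{lemma}\label{robust}
If $\alpha>2d/(2d-1)$, there is $\gamma>0$ such that whp
\[
 \frac1n\sum_i\dist(\Lambda w_i,\R_+u_i)\ge\gamma\|\Lambda\|\qquad\text{for all }\Lambda.
\]
\end{lemma}
\begin{proof}
Fix $\epsilon>0$ with $d(n-m)\ge(1/2+5d\epsilon)n$ for large $m$. Choose
$\delta_1>0$ so that $\Pp(|\theta^\top Yg|<\delta_1)\le\epsilon/2$ for every
unit matrix $Y$ with $d$ rows. Here $\theta$ is uniform on the sphere and $g$
is an independent standard Gaussian vector. Such a choice is possible because
$\|Y^\top\theta\|\ge|e^\top\theta|/\sqrt d$ for a top left singular vector $e$.

Fix an index set $I$ with $|I|\ge(1-\epsilon)n$. We claim that, except with
exponentially small probability, there are $z_i\in\R^d$, $i\in I$, with
\begin{equation}\label{kernel}
 \sum_{i\in I}w_iz_i^\top=0,\quad\sum_{i\in I}\|z_i\|^2\le9n,\quad
 \theta_i^\top z_i\ge0,\quad
 \#\{i\in I:\theta_i^\top z_i<\delta_1\}\le(\tfrac12+2\epsilon)n.
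\end{equation}
The argument is the sign count for random cones; see~\cite{ce,hs}. Represent
$\ker\W_I$ by Gaussian vectors $g_i\in\R^{|I|-m}$, and put
$X_i=\theta_ig_i^\top$. These lie in a space of dimension greater than
$(1/2+\epsilon)n$. Let $\Gamma$ be an independent standard Gaussian element of
that space. For $J\subseteq I$ with $|J|\le(1/2+\epsilon)n$, let
\[
 Y_J=\Gamma+\sum_{j\in J}\lambda_jX_j
\]
be the projection of $\Gamma$ onto $\{X_j:j\in J\}^\perp$. Consider the numbers
$\lambda_j$ for $j\in J$ and $\langle Y_J,X_i\rangle$ for $i\in I\setminus J$.
Almost surely none is zero. Negating one $X_i$ negates the $i$th number and
leaves the others and $Y_J$ unchanged. So the event $\mathcal E_J$ that all are
positive has probability $2^{-|I|}$, and it is independent of $Y_J$ together
with their absolute values.

On $\mathcal E_J$, the Karush--Kuhn--Tucker conditions show that $Y_J$ is the
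point nearest to $\Gamma$ in the cone
$\{Y:\langle Y,X_i\rangle\ge0\text{ for }i\in I\}$, with active set $J$. The
events $\mathcal E_J$ are therefore disjoint. Their union has probability
\[
 \Pp\big(\Bin(|I|,1/2)\le(1/2+\epsilon)n\big)\ge1-e^{-2\epsilon^2n}.
\]
On $\mathcal E_J$ take $z_i=Y_Jg_i/\|Y_J\|$. The first and third conditions in
\eqref{kernel} hold by construction, and the second follows from \eqref{sv}.
The $X_i$ with $i\notin J$ are independent of $Y_J$. By Hoeffding's inequality,
more than $\epsilon n$ of them have $|\theta_i^\top z_i|<\delta_1$ with
probability at most $e^{-\epsilon^2n/2}$. Conditioning on $\mathcal E_J$ does
not change this probability. The claim follows.

Choose $0<\eta\le\min(\epsilon,\kappa/4)$ so small that, by a union bound, whp
\eqref{kernel} is solvable for every $I$ with $|I|\ge(1-\eta)n$. Choose
$\rho\in(0,1]$ so that whp, for every unit $e$, at most $\kappa n/4$ indices
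have $|e^\top\theta_i|<\rho$. The law of large numbers on a finite net provides
such a $\rho$.

Suppose a unit $\Lambda$ violates the lemma with $\gamma=\eta\tau$, where
$\tau\le\kappa\rho/4$ is still to be chosen. On a set $I$ of at least
$(1-\eta)n$ indices,
\[
 v_i=\Lambda w_i=b_i\theta_i+\zeta_i,\qquad b_i\ge0,\quad\|\zeta_i\|\le\tau.
\]
By \eqref{spread}, for each unit $e$ at least $\kappa n/2$ indices satisfy
$|e^\top v_i|\ge(\kappa-\tau)\rho-\tau\ge\kappa\rho/2$. Since
$\|\W\|_\op\le3\sqrt n$, it follows that
\begin{equation}\label{conditioned}
 \Lambda\Lambda^\top\succeq\sigma^2I,\qquad\sigma^2=\kappa^3\rho^2/72.
\end{equation}
Next, \eqref{kernel} gives
$0=\sum_{i\in I}v_i^\top z_i\ge\sum_{i\in I}b_i\theta_i^\top z_i-3\tau n$.
At least $(1/2-3\epsilon)n$ indices in $I$ have $\theta_i^\top z_i\ge\delta_1$.
Hence at least $(1/2-4\epsilon)n$ have $b_i\le3\tau/(\epsilon\delta_1)$.

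Write each $v_i$ in an orthonormal basis that depends only on $u_i$ and starts
with $\theta_i$. This gives $dn$ linear forms in $\Lambda$. We have shown that
at least
\[
 (d-1)(1-\epsilon)n+(1/2-4\epsilon)n\ge dm+\epsilon dn
\]
of them are bounded by $\tau(1+3/(\epsilon\delta_1))$. Condition on the inputs,
and let $\Theta$ be the set of unit matrices satisfying \eqref{conditioned}.
On $\Theta$ the forms have covariance $\succeq\sigma^2I$, and $\sigma$ does not
depend on $\tau$. For small $\tau$, Lemma~\ref{small} rules this out whp.
\end{proof}

\section{Rigidity and the threshold}
Let $\Phi$ be the space of continuous maps $\phi:S^{d-1}\to\R^d$ with
$\E\,\theta^\top\phi(\theta)=0$ for uniform $\theta$. For $z=(z_1,\dots,z_n)$ put
\[
 K(z)=\frac1n\sum_iw_iz_i^\top,\qquad
 [\phi,z]=\frac1n\sum_i\|u_i\|\,\phi(\theta_i)^\top z_i.
\]
We first find an approximate kernel element whose average at each direction is
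radial.

\begin{lemma}\label{balanced}
Let $\alpha>2d/(2d-1)$, put $L=3/\gamma$, and let $\mathcal C$ consist of all
$z$ with $\theta_i^\top z_i\ge1$ and $\|z_i-\theta_i\|\le L$ for every $i$. For
any fixed $\phi_1,\dots,\phi_J\in\Phi$,
\[
 \min_{z\in\mathcal C}\Big(\|K(z)\|^2+\max_{j\le J}|[\phi_j,z]|\Big)\longrightarrow0
 \quad\text{in probability}.
\]
\end{lemma}
\begin{proof}
Put $h(\phi)=\min_{z\in\mathcal C}(\|K(z)\|^2+[\phi,z])$. With
$v_i=\Lambda w_i$, Lemma~\ref{robust} and \eqref{spread} give, whp for all
$\Lambda$,
\[
 \min_{z\in\mathcal C}\tr(\Lambda K(z))
 =\frac1n\sum_i\big(v_i^\top\theta_i-L\dist(v_i,\R_+u_i)\big)
 \le(3-L\gamma)\|\Lambda\|=0.
\]
By separation $0\in K(\mathcal C)$. Thus $h(0)=0$ whp.

Next, $h(\phi)$ concentrates. Delete the $i$th summand from both sums. Let
$h_i$ be the resulting minimum and $K_i$ the value of $K$ at a minimizer. By
first-order optimality, a feasible point with value $K_i+\Delta$ has reduced
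objective at least $h_i+\|\Delta\|^2$. Restoring the summand
$D=w_iz_i^\top/n$ makes its objective at least
\[
 h_i+\|\Delta+D\|^2+2\langle K_i,D\rangle+\|u_i\|\phi(\theta_i)^\top z_i/n,
\]
with equality at a minimizer of the reduced problem. Consequently
\[
 |h(\phi)-h_i|\le\frac{L+1}{n}
 \Big(2\|K_i^\top w_i\|+(L+1)\frac{\|w_i\|^2}{n}+\|u_i\|\max\|\phi\|\Big).
\]
The matrix $K_i$ is independent of $w_i$, and
$\|K_i\|\le(L+1)\|\W\|_\op/\sqrt n$. Hence $\E(h(\phi)-h_i)^2=O(n^{-2})$. The
Efron--Stein inequality~\cite[Theorem 3.1]{blm} gives
$\operatorname{Var}h(\phi)\le\sum_i\E(h(\phi)-h_i)^2=O(1/n)$. In particular
$\E h(0)\to0$.

The function $\phi\mapsto\E h(\phi)$ is concave. It is unchanged when $\phi$ is
replaced by $O^\top\phi(O\,\cdot)$ for an orthogonal $O$. The Haar average of
these maps is equivariant, hence a multiple of $\theta$, hence zero for
$\phi\in\Phi$. Jensen's inequality yields $\E h(\phi)\le\E h(0)$. So the
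positive part of $h(\phi)$ tends to zero in probability.

The map $t\mapsto h(\sum_jt_j\phi_j)$ has a Lipschitz constant that is bounded
in probability. By a finite net, the convergence is uniform on
$\sum_j|t_j|\le1$. The minimax theorem identifies the maximum over this set
with the minimum in the statement.
\end{proof}

\begin{lemma}[Rigidity]\label{rigidity}
Let $(u,v)$ be a random pair in $\R^d\times\R^d$ whose law has expansive
support. Suppose $u$ is standard Gaussian and $\E\|v\|^2<\infty$, and put
$\theta=u/\|u\|$.
\begin{enumerate}
\item[(i)] Almost surely $v=(\theta^\top v)\theta+\|u\|f(\theta)$, for a
square-integrable function $f$ with $f(\theta)\perp\theta$.
\item[(ii)] Let $a>0$ be a random variable with $\E\,a^2\|u\|^2<\infty$. If
$\E\,auu^\top=cI$ and $\E\,au^\top v=0$, then $v=Au$ almost surely for a
constant matrix $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) It suffices to show that, for almost every direction of $u$, any two
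support points $(u,v)$ and $(su,v')$ with $s>0$ satisfy $v'-sv\in\R u$. The
conditional law of the tangential part of $v/\|u\|$ given $\theta$ is then a
point mass $f(\theta)$, and $d\,\E\|f(\theta)\|^2\le\E\|v\|^2$.

This property is unaffected by a linear change of coordinates applied to both
$u$ and $v$, and by subtracting a linear function of $u$ from $v$. We may thus
assume that the support contains $(e_1,0),\dots,(e_d,0)$ and that $T\ge-C$ on
it. Fix $p<d$. For a support point with $u^{(d)}\ne0$, where superscripts
denote coordinates, put
\[
 x=\frac{u^{(p)}}{u^{(d)}},\qquad b=\frac{v^{(d)}}{u^{(d)}},\qquad
 \dot x=\frac{v^{(p)}}{u^{(d)}}-bx.
\]
Complete two such points with $x\ne x'$ by the anchors $e_l$, $l\ne p,d$. The
determinant is $\pm u^{(d)}u'^{(d)}(x-x')$, so \eqref{T} gives
\[
 b+b'+\frac{\dot x-\dot x'}{x-x'}\ge-C.
\]
On the part of the support where $b\le k$, the quantity $\dot x+(C+2k)x$ is
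therefore nondecreasing in $x$. It can take more than one value at only
countably many $x$. Let $k$ run through the integers. Outside countably many
hyperplanes of inputs, $x$ determines $\dot x$. The $d-1$ numbers $\dot x$, for
$p<d$, determine $v/u^{(d)}$ modulo $u$, as required.

(ii) Take $d$ independent copies $(u_j,v_j,a_j)$. The Cauchy--Binet formula for
expectations gives
\[
 \E\big[a_1\cdots a_d\det(u_j+tv_j)_j\det(u_j)_j\big]
 =d!\,\det\E\big[a(u+tv)u^\top\big].
\]
Comparing coefficients of $t$,
\[
 \E\big[a_1\cdots a_d\det(u_1,\dots,u_d)^2\,T\big]=d!\,c^{d-1}\,\E\,au^\top v=0.
\]
Since $T\ge0$, it vanishes almost surely. By Fubini's theorem, fix a $d$-tuple
with independent inputs on which $T=0$, and such that $T=0$ almost surely after
any one member is replaced by $(u,v)$. Let $A$ interpolate this tuple. It has
trace zero, so subtracting $Au$ from every $v$ preserves $T$. In the basis of
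the fixed inputs, replacing the $j$th member then gives
$T=(v-Au)^{(j)}/u^{(j)}$. Hence $v=Au$.
\end{proof}

\begin{proposition}\label{interior}
Let $r_m\to0$ be any deterministic positive sequence.
\begin{enumerate}
\item[(a)] If $\alpha>1$, then whp $\HH_n$ contains the ball of radius $r_m$
about $\widehat G=\W\U^\top(\U\U^\top)^{-1}$.
\item[(b)] If $\alpha>2d/(2d-1)$, then whp $\HH_n$ contains the ball of radius
$r_m$ about zero.
\end{enumerate}
\end{proposition}
\begin{proof}
Realize all samples on one probability space. It is enough to show that every
subsequence has a further one along which, almost surely, the inclusion
eventually holds. Choose the further subsequence so that, almost surely,
\eqref{spread} eventually holds, $\U\U^\top/n\to I$, and the empirical law of
the inputs converges to the standard Gaussian law. In case (b), fix a dense
sequence $(\phi_j)$ in $\Phi$ and require also almost sure convergence in
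Lemma~\ref{balanced} for every $J$. Fix an outcome with these properties. In
case (b), a diagonal choice gives $z\in\mathcal C$ with $\|K(z)\|\to0$ and
$[\phi,z]\to0$ for all $\phi\in\Phi$. In case (a) put $z=0$.

Suppose the inclusion fails infinitely often. For those $m$, take a unit
$\Lambda$ violating \eqref{sep}. Put $\beta=\tr(\Lambda\widehat G)$ in case (a)
and $\beta=0$ in case (b). Both $\|\widehat G\|$ and $\beta$ stay bounded. For
\[
 v_i=\Lambda w_i-\beta u_i/d
\]
we have $T>-r_m$ on every basis, and $n^{-1}\sum_i\|v_i\|^2$ stays bounded.
Pass to a weak limit $(u,v,z)$ of the empirical laws of $(u_i,v_i,z_i)$. Then
$\E\|v\|^2<\infty$ and $z$ is bounded. Every support point is a limit of sample
points, and $T$ is continuous at independent inputs. The support of $(u,v)$ is
therefore expansive. The variables $\|u_i\|^2$ are uniformly integrable under
the empirical laws, so the averages of $u_i^\top v_i$, $v_i^\top z_i$ and
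$\|u_i\|\phi(\theta_i)^\top z_i$ converge to the corresponding expectations.

In case (a),
\[
 \frac1n\sum_iu_i^\top v_i
 =\tr\big((\Lambda\widehat G-\beta I/d)\,\U\U^\top/n\big)\longrightarrow0.
\]
Lemma~\ref{rigidity}(ii) applies with $a=1$.

In case (b), we have $\theta^\top z\ge1$ and
$\E\,v^\top z=\lim\tr(\Lambda K(z))=0$. The bounded function
$\E[\|u\|z\mid\theta]$ is orthogonal to all of $\Phi$, so it equals $c\theta$
for a constant $c$. Put $a=\theta^\top z/\|u\|$. Then
$\E\,auu^\top=c\,\E\,\theta\theta^\top=cI/d$. By Lemma~\ref{rigidity}(i),
\[
 0=\E\,v^\top z=\E\,au^\top v+c\,\E f(\theta)^\top\theta=\E\,au^\top v.
\]
Lemma~\ref{rigidity}(ii) applies again.

In either case $v=Au$ almost surely. But by \eqref{spread}, every empirical law
gives mass at least $\kappa$ to the closed set $\{\|v-Au\|\ge\kappa\}$. So does
the limit, a contradiction.
\end{proof}

\section{Return to regression}
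A Gaussian dataset has the form $x_i=A_1u_i$, $y_i=A_2u_i+A_3w_i$, with a
standard sample $(u_i,w_i)$ and invertible $A_1,A_3$. Interpolators and
minimizers of weighted losses transform by the affine bijection
$G\mapsto(A_2+A_3G)A_1^{-1}$. We may therefore work with the standard sample.
Put $\rho_i=w_i-W^\circ u_i$. A set $S$ recovers by averaging exactly when the
hull of $(u_i,\rho_i)_{i\in S}$ contains zero.

Let $\Pi$ be the orthogonal projection of $\R^N$ onto the row space of the full
input matrix. Given the inputs, the rows of the matrix $\rho_S$ are independent
with law $N(0,I-\Pi_{SS})$, and
\[
 \det(I-\Pi_{SS})=\det\Big(\sum_{i\notin S}u_iu_i^\top\Big)\Big/
 \det\Big(\sum_{i\le N}u_iu_i^\top\Big).
\]
This is almost surely positive if $N-|S|\ge d$. Since $I-\Pi_{SS}\preceq I$, the
conditional density of $\rho_S$ relative to the standard Gaussian law is then
at most
\begin{equation}\label{density}
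 \det(I-\Pi_{SS})^{-m/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}]
By \eqref{sv}, $\|W^\circ\|_\op\le3$ except with probability exponentially small
in $N$. The first assertion follows from Proposition~\ref{ball} after adjusting
the constants.

Let $N\ge(m+1)d$. For $|S|\le dm$, the family $(u_i,\rho_i)_{i\in S}$ has a
density. This includes every $|S|<d+m$, because $d+m-1\le dm$. Each element of
the residual hull is $\rho_SZ$ for a matrix $Z$ with $\U_SZ=I_d$. If the hull
contains zero, then $\dim\ker\rho_S\ge d$. As $\rho_S$ almost surely has full
rank, this is impossible for $|S|<d+m$.

Recovery by reweighting requires the normal equation
$\sum_iq_i\rho_iu_i^\top=0$. Almost surely any $dm$ of the matrices
$\rho_iu_i^\top$ are linearly independent, since their determinant is a nonzero
polynomial. Hence $q$ has at least $dm+1$ positive entries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}(a)]
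Given the inputs, $\|W^\circ\|^2$ has mean
$m\tr(\sum_{i\le N}u_iu_i^\top)^{-1}$. Thus $\|W^\circ\|\to0$ in probability,
and whp $\|W^\circ\|\le r_m$ for some deterministic $r_m\to0$.
Proposition~\ref{interior}(b) gives recovery above the threshold.

For $S=\{1,\dots,n\}$ we have $\det(I-\Pi_{SS})\to1$ in probability. Suppose an
event has probability at most $e^{-cm}$ for a standard sample. By
\eqref{density}, its probability for $(u_i,\rho_i)_{i\in S}$ is at most
\[
 \Pp\big(\det(I-\Pi_{SS})<e^{-c}\big)+e^{-cm/2}\longrightarrow0.
\]
If $\alpha<2d/(2d-1)$ and $n>m$, Proposition~\ref{lower} and Hoeffding's
inequality show that $\{0\in\HH_n\}$ is such an event. If $n\le m$,
Theorem~\ref{main} excludes recovery.

A solution $q$ of the normal equation has more than $dm$ positive entries, so
its inputs span and its minimizer is unique. Recovery by reweighting is
therefore almost surely equivalent to $0\in\conv\{\rho_iu_i^\top:i\in S\}$. For
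a standard sample, \eqref{wendel} with $p=dm$ gives the threshold $2d$, with
exponentially small error on either side. The same transfer applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}(b)]
The lower bound is in Theorem~\ref{main}. Fix $\epsilon>0$ and let $\widehat G$
be the fit of the first $n=\lceil(1+\epsilon)m\rceil$ examples. Condition on
them and on the event $\|\widehat G\|\le6\sqrt d$, which holds whp. We select at
most $s=\lfloor\epsilon m\rfloor$ further examples, greedily, so that their fit
is close to $-\widehat G$.

Form $s$ disjoint batches of $k$ unused examples, where $k\to\infty$ and
$k\le m$. Put $D_0=0$. From batch $j+1$ select the example $(u,w)$ with least
score $w^\top D_ju/\|D_ju\|$, or the first example if $D_j=0$. Set
\[
 D_{j+1}=D_j+(w+\widehat Gu)u^\top.
\]
The scores are independent standard normal variables, independent of the inputs
and of the past. So the selected inputs are independent standard Gaussian
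vectors. The least score is independent of the selected input and has mean
$-\mu_k$, where $\mu_k\to\infty$. Given that input, $\|w\|^2$ has mean at most
$m-1+k\le2m$. Since $\E\|Du\|\ge\sqrt{2/(\pi d)}\,\|D\|$ for fixed $D$,
\[
 \E\|D_{j+1}\|^2\le\E\|D_j\|^2
 -2\Big(\mu_k\sqrt{2/(\pi d)}-6\sqrt d\Big)\E\|D_j\|+O(m).
\]
Summing over $j<s$ gives $\sum_{j<s}\E\|D_j\|=o(ms)$. Some $j\in[s/2,s)$
therefore has $\E\|D_j\|=o(m)$. The fit $G'$ of the first $j$ selected examples
satisfies
\[
 \|G'+\widehat G\|=\Big\|D_j\Big(\sum uu^\top\Big)^{-1}\Big\|\longrightarrow0
 \quad\text{in probability},
\]
the sum being over those examples. It lies in their hull by \eqref{jacobi}.

Now $\|2W^\circ-G'-\widehat G\|\to0$ in probability. By
Proposition~\ref{interior}(a), whp $2W^\circ-G'\in\HH_n$. The midpoint of this
matrix and $G'$ is $W^\circ$. At most $(1+2\epsilon)m+1$ examples have been used.
\end{proof}

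The lower bound $d+m$ is attained exactly, with probability tending to one,
when $d,m$ are fixed and $N\to\infty$. For $d+m$ generic examples and a basis
$B$, exchanging $l\in B$ for $j\notin B$ changes $G_B$ by a nonzero multiple of
$(w_j-G_Bu_j)\tilde u_l^\top$, where $(\tilde u_l)$ is the dual basis. These
$dm$ matrices span, so the hull has interior. Subtracting a linear map from the
outputs puts a ball about zero inside it. A smaller ball remains inside on an
open set of configurations. With probability tending to one, some block of
$d+m$ consecutive examples lies in this open set and $W^\circ$ lies in that ball.

\section{Worst-case datasets}
\begin{proof}[Proof of Proposition~\ref{worst}]
Zhang~\cite{zhang} proves that $W^\circ=G(q)$ for weights on at most $(m+1)d$
examples with spanning inputs. By \eqref{jacobi}, these recover by averaging.
In Zhang's axial dataset, each input $e_l$ carries the $m+1$ vertices of a
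simplex as outputs. The hull of a spanning subset is a product of faces of
these simplices, and every column of $W^\circ$ is a centroid. No example can be
omitted.

For the second assertion, write outputs as
$(\xi,a,b)\in\R^{m-2}\times\R\times\R$, and use the same letters as
superscripts for rows. Fix $r_1,\dots,r_{m-1}\in\R^{m-2}$ with sum zero and
$r_j^\top r_l=-1$ for $j\ne l$. By induction on $d\ge1$ we construct $(m-1)d$
examples with inputs in general position, a fit $G_*=G(q)$ with positive
weights, and linear functionals $\varphi_i$ such that
\begin{equation}\label{critical}
 \varphi_i(G_B-G_*)>0\qquad\text{for every basis }B\not\ni i.
\end{equation}
Each $\varphi_i$ will depend on the row $G^a$ only through a term $c_iG^ae_1$
with $c_i\ge0$. Multiplying example $i$ by $\sqrt{q_i}$ preserves the
interpolators and makes $G_*$ the full-data fit. Since \eqref{critical} is an
open condition, this proves the assertion.

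For $d=1$, take inputs $1$, outputs $(r_j,0,0)$, equal weights and
$\varphi_j(G)=-r_j^\top G^\xi$.

Suppose the construction is done for $d$. After a small perturbation, all
$c_i>0$, any $d-1$ inputs together with $e_1$ are independent, and any $d+1$ of
the vectors $(x_i,b_i)$ are independent. Replace each old input by
$(x_i,\epsilon b_i)$. For $1\le j\le m-1$ add an example of weight $\omega$ with
\[
 \text{input }(\eta_j,1),\quad\eta_j=je_1+t\zeta_j,\qquad
 \text{output }y_j'=(Rr_j,Mj,0),
\]
where the $\zeta_j\in\R^d$ are generic. Write a matrix with $d+1$ columns as
$(A,p)$, with last column $p$. As $\epsilon\to0$ and then $\omega\to0$, the new
weighted fit tends to $G_\infty=(G_*,\bar y'-G_*\bar\eta)$, where bars denote
means over $j$. There are three types of $(d+1)$-element sets.

\emph{No new example.} The interpolator is $(A_0,p_0/\epsilon)$, where $A_0,p_0$
depend only on the old data and $p_0^b=1$.

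\emph{One new example $l$, and an old basis $B$.} As $\epsilon\to0$ the
interpolator tends to $(G_B,y_l'-G_B\eta_l)$.

\emph{At least two new examples $j_1,j_2$.} Set $\epsilon=0$. From each further
new example $j=\lambda j_1+(1-\lambda)j_2$ subtract the same affine combination
of examples $j_1,j_2$, and divide by $t$. Its $a$-output becomes zero. As
$t\to0$ the inputs tend to $(j_1e_1,1)$, $(j_2e_1,1)$, at most $d-1$ old inputs,
and generic vectors of $\R^d\times\{0\}$. These are independent. Hence for small
$t$ the set is a basis, and $A^ae_1$ is an affine function of $M$ with slope
close to one. The $\xi$- and $b$-rows do not depend on $M$.

Fix such a $t$. For an old index $i$ and a new index $j$, use the functionals
\[
 \varphi_i(A)+\sqrt\epsilon\,p^b,\qquad -r_j^\top p^\xi+Kp^b+A^ae_1.
\]
Choose $K$ larger than every $r_j^\top p_0^\xi$. On bases of the first type,
both functionals then tend to $+\infty$ as $\epsilon\to0$. On the other types,
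compare their values at $\epsilon=0$ with those at $G_\infty$, which do not
depend on $R$ or $M$. For a basis of the second type that omits the relevant
index, the difference is positive for an old index by \eqref{critical}. For a
new index it is $R$ plus a term independent of $R$ and $M$, so it is positive
for large $R$. On the third type both differences are positive once $M$ is
large. Finally choose $\omega$, and then $\epsilon$, small enough to preserve
these finitely many strict inequalities. Every $(d+1)$-element set is a basis,
and the induction is complete.
\end{proof}

\section*{Use of AI}
The question, the proofs and the text are the work of Claude (Anthropic). No
step relies on computer calculation, and none has been formally verified.

\end{document}
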